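\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\HH{{\mathbb H}}
\def\M{{\mathcal M}}
\def\PB{{\mathcal P(B)}}
\def\W{{\mathcal W_2}}
\def\WW{{\mathcal W_2^2}}
\def\SJ{{\Delta_J}}
\def\w{{\bf w}}
\def\uu{{\bf u}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\bf Stability of model aggregation in the Wasserstein space over a Hilbert ball and a golden-ratio barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the real line, the Wasserstein barycenter is Lipschitz both in the models and in the aggregation weights. We determine how much of this stability any aggregation rule can retain for distributions on the unit ball of an infinite-dimensional Hilbert space, or on the unit balls of $\R^d$ with constants independent of $d$. A rule is only required to ignore models of weight zero and to reproduce a unanimous ensemble. A change of weights is measured by its $\ell_1$ norm times the diameter of the ensemble. For any fixed number $J\ge2$ of models and $\alpha,\beta\in(0,1]$, a rule that is $\alpha$-H\"older in the models and $\beta$-H\"older in the weights exists if and only if
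$$\beta\le\min\Big\{\frac{\sqrt5-1}{2},\ \frac{2+\alpha}{3+2\alpha}\Big\}.$$
For $1/2\le\alpha=\beta\le(\sqrt5-1)/2$, the best constant has order $J^{\alpha(2\alpha-1)/(4-4\alpha)}$. Thus no common exponent above $1/2$, the exponent of the mixture, holds uniformly in $J$. In the same setting, no rule that is uniformly continuous in the models approximates the barycentric objective within a factor below $2$, which is again attained by the mixture. Finally, Lipschitz stability in both arguments is already impossible on the unit ball of $\R^3$.
\end{abstract}

\section{Introduction}\label{sec-1}

Forecasters, sensors and simulators often supply different probability distributions for the same quantity, and these have to be merged into one. The two classical ways of doing so are to mix the distributions, which gives the linear pool \citep{stone}, and to average their quantile functions \citep{genest}. In practice, the models and their weights are both estimated from data. The usefulness of an aggregation rule therefore depends on how it transmits errors in these two inputs.

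Quantile averaging is the one-dimensional case of the Wasserstein barycenter of \citet{agueh}. \citet{apy} calibrate its weights to a sample from a target distribution and prove that the resulting estimator is consistent. Their passage from the weights to the estimator uses a Lipschitz bound in the models (their Proposition 2) and continuity in the weights. On the line the latter is also a Lipschitz bound, so errors of both kinds are transmitted linearly. The linear pool satisfies the first bound in every dimension, but it is only $1/2$-H\"older in the weights. This raises the question of whether the advantage of quantile averaging can be kept for multivariate or functional observations.

The exact barycenter does not keep it, since it is discontinuous in the models already in the plane. Under regularity assumptions on the densities and supports, \citet{cdm} prove H\"older bounds with exponents $1/6$ in the models and $1/5$ in the weights, with constants depending on the dimension. Stability is also known for entropically regularized barycenters at fixed regularization \citep{chizat}, and for Brenier maps from a regular reference measure in a fixed dimension \citep{dm}, which can then be averaged linearly. Each of these results concerns one construction. Here we leave the construction free and ask for the best stability that any rule can have. This viewpoint is close to the study of barycenter maps on metric spaces \citep{sturm,mn}.

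Our main contribution is a sharp answer for distributions on the unit ball of an infinite-dimensional Hilbert space. The same answer holds for the unit balls of $\R^d$ if the constants may not depend on $d$. We consider all rules that ignore models of weight zero and reproduce a unanimous ensemble, and we measure a change of weights by its $\ell_1$ norm times the diameter of the ensemble. For a fixed number of models, Theorem~\ref{th-1} identifies all attainable pairs of H\"older exponents. Lipschitz dependence on the models permits the exponent $3/5$ in the weights and no more. The largest common exponent is the reciprocal golden ratio
$$\varphi:=\frac{\sqrt5-1}{2}=0.618\ldots$$
Theorem~\ref{th-2} gives the order of the best constant as the number of models grows, for every common exponent in $[1/2,\varphi]$. It stays bounded only at $1/2$. Theorem~\ref{th-3} shows that uniform continuity in the models alone prevents any improvement on the factor $2$ within which the linear pool solves the barycenter problem. These three theorems concern dimension-free bounds. For a fixed dimension $d\ge3$, Theorem~\ref{th-4} shows that no rule on the unit ball is Lipschitz in both arguments.

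The lower bounds rest on the following mechanism. To pass from one model to another, an aggregate can move mass along a short route, let mass jump, or send mass on a long detour. We build models for which the short route cannot be chosen in a uniformly continuous way. The remaining two options have different costs at different scales, and balancing them gives $\varphi^2+\varphi=1$. Several ingredients come from earlier work. Uniform measures on cosets were used to realize quotient metrics in transportation spaces by \citet{kn}. The Gaussian embedding is that of \citet{schoenberg}, and the use of expanders as an obstruction is classical \citep{hlw}. The dependence on the number of models uses an inequality of \citet{talagrand} and an argument in the spirit of lower bounds for replicable estimation \citep{hopkins}. The measures in Theorem~\ref{th-4} are a version of those of \citet{ann}.

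Section~\ref{sec-2} defines rules and stability, and Section~\ref{sec-3} constructs stable rules. Section~\ref{sec-4} proves an inequality that constrains every uniformly continuous rule. Section~\ref{sec-5} derives the theorems, and Section~\ref{sec-6} discusses their scope. Four auxiliary lemmas are proved in Appendix~\ref{app-A}.

\section{The stable aggregation setup in Wasserstein space}\label{sec-2}

Let $B$ be the closed unit ball of a separable, infinite-dimensional real Hilbert space $\HH$. The set $\PB$ of Borel probability measures on $B$ carries the distance
$$\W(\mu,\nu)=\min\big\{(\E|X-Y|^2)^{1/2}\,:\,X\sim\mu,\ Y\sim\nu\big\}.$$
We use without comment the existence of optimal couplings and the joint convexity of $\WW$ under mixtures \citep{villani}. The letters $C,c$ denote positive absolute constants unless they carry a subscript or are used as indices.

Fix $J\ge2$ and let $\SJ$ be the simplex of weights, with vertices ${\bf e}_j$. For ensembles $\M=(\mu_1,\dots,\mu_J)$ and $\M'=(\mu'_1,\dots,\mu_J')$ in $\PB^J$, put
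$$D(\M)=\max_{i,j}\W(\mu_i,\mu_j),\qquad d(\M,\M')=\max_j\W(\mu_j,\mu_j').$$

\begin{definition}[Aggregation rule]
A rule is a map $A:\SJ\times\PB^J\to\PB$ such that
\begin{itemize}
\item[(A1)] $A(\w;\M)$ does not depend on $\mu_j$ when $w_j=0$;
\item[(A2)] $A(\w;\mu,\dots,\mu)=\mu$ for all $\w$ and $\mu$.
\end{itemize}
\end{definition}

Together these conditions give $A({\bf e}_j;\M)=\mu_j$. No symmetry, optimality or computability is assumed.

\begin{definition}[Stability]
Let $\alpha,\beta\in(0,1]$. A rule is $(\alpha,\beta)$-stable with constant $H<\infty$ if, for all inputs,
\begin{align}
\W\big(A(\w;\M),A(\w;\M')\big)&\le H\,d(\M,\M')^\alpha,\label{S1}\\
\W\big(A(\w;\M),A(\w';\M)\big)&\le H\,\big(D(\M)\,\|\w-\w'\|_1\big)^\beta.\label{S2}
\end{align}
Let $\omega(\delta)$ be the supremum of the left side of \eqref{S1} over all inputs with $d(\M,\M')\le\delta$. The rule is uniformly continuous in the models if $\omega(\delta)\to0$ as $\delta\to0$.
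\end{definition}

The factor $D(\M)$ expresses that shifting weight between similar models is a small change. It is the scaling found on the line, where $\W$ is the $L^2$ distance between quantile functions and quantile averaging is $(1,1)$-stable with constant $1$. The linear pool $\sum_jw_j\mu_j$ is $(1,1/2)$-stable with constant $1$, because a change of weights moves it by at most $D(\M)(\|\w-\w'\|_1/2)^{1/2}$ and $D(\M)\le2$.

The definitions also make sense on the unit ball of $\R^d$. The constructions of Section~\ref{sec-3} work there with the same constants. Each instance used in the lower bounds consists of finitely many finitely supported measures, and so lies in a finite-dimensional subspace. Consequently, the proofs of Theorems~\ref{th-1}--\ref{th-3} apply unchanged to families of rules, one for each $d$, whose constants and moduli are bounded independently of $d$.

\section{Construction of stable aggregation rules}\label{sec-3}

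The square root in the modulus of the linear pool appears because mass has to jump between models. We reduce this effect by spreading a small part of each model along the segments that join its points to the origin. A change of weights can then be realized by a flow along these segments.

\subsection{Preliminaries on shrunk pools}

Let $V$ be uniform on $(0,1)$. Put $T_\rho=\min\{1,V/\rho^2\}$ for $\rho\in(0,1]$, and $T_0=1$. For $p\in\SJ$, let $S(p,\rho;\M)$ be the law of $T_\rho X$, where $X\sim\sum_jp_j\mu_j$ is independent of $V$. Square roots of vectors are taken coordinatewise.

\begin{proposition}\label{prop-1}
If the models charged by $p$ or $p'$ are at mutual distance at most $D_0$, then
\begin{align}
\W\big(S(p,\rho;\M),S(p,\rho';\M')\big)&\le d(\M,\M')+2|\rho-\rho'|,\label{pool-1}\\
\W\big(S(p,\rho;\M),S(p',\rho;\M)\big)&\le\min\Big\{D_0\|p-p'\|_1^{1/2},\ \frac4\rho\big\|\sqrt p-\sqrt{p'}\big\|_2\Big\},\label{pool-2}
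\end{align}
where the last term is omitted if $\rho=0$.
\end{proposition}

\begin{proof}
For $\rho'<\rho$, the difference $T_{\rho'}-T_\rho$ vanishes unless $V<\rho^2$, and it lies between $0$ and $1-\rho'^2/\rho^2\le2(\rho-\rho')/\rho$. Its $L^2$ norm is thus at most $2(\rho-\rho')$. Coupling each $\mu_j$ optimally with $\mu_j'$ gives \eqref{pool-1}.

Let $\sigma_j$ be the law of $T_\rho X_j$ with $X_j\sim\mu_j$, so that $S(p,\rho;\M)=\sum_jp_j\sigma_j$. Since $\W(\sigma_i,\sigma_j)\le\W(\mu_i,\mu_j)$, leaving the common part $\sum_j\min\{p_j,p'_j\}\sigma_j$ in place gives the first bound in \eqref{pool-2}.

For the second bound, put $t_a(s)=\min\{1,(1-s/a)_+/\rho^2\}$ for $a>0$, and $t_0=0$. Let $a>a'\ge0$. Under Lebesgue measure on $[0,a]$ times $\mu_j$, the maps $t_a(s)x$ and $t_{a'}(s)x$ have image measures $a\sigma_j$ and $a'\sigma_j+(a-a')\delta_0$. We have $0\le t_a-t_{a'}\le(a-a')/(a\rho^2)$ and $\int_0^a(t_a-t_{a'})\,ds\le a-a'$. The cost of this coupling is therefore at most
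$$\frac{(a-a')^2}{a\rho^2}\le\frac{4(\sqrt a-\sqrt{a'})^2}{\rho^2}.$$
Summing over $j$, both pools are within $2\|\sqrt p-\sqrt{p'}\|_2/\rho$ of $\sum_j\min\{p_j,p_j'\}\sigma_j+\frac12\|p-p'\|_1\delta_0$.
\end{proof}

The parameter $\rho$ will be tied to the spread of the ensemble,
$$r=r(\w;\M):=\sum_jw_js_j,\qquad s_j:=\sum_iw_i\,\W(\mu_i,\mu_j).$$
We have $r\le D(\M)\le2$ and $\W(\mu_i,\mu_j)\le s_i+s_j$. When only the models change, let $\delta=d(\M,\M')$. When only the weights change, let $\delta=D(\M)\|\w-\w'\|_1$. In both cases $\delta\le4$ and
\begin{equation}\label{spread}
|r-r'|\le2\delta,\qquad|s_j-s_j'|\le2\delta.
\end{equation}

\subsection{A fixed number of models}

\begin{proposition}\label{prop-2}
Let $\varphi\le\alpha\le1$ and $\beta=(2+\alpha)/(3+2\alpha)$. There is an $(\alpha,\beta)$-stable rule whose constant depends only on $J$.
\end{proposition}

\begin{proof}
Note that $3/5\le\beta\le\varphi\le\alpha$. Let $p_j$ be proportional to $(w_j-\frac1{2J})_+^2$, and define
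$$A(\w;\M)=S\big(p,(r/2)^\alpha;\M\big).$$
Conditions (A1) and (A2) hold, and \eqref{S1} follows from \eqref{pool-1} and \eqref{spread}.

Let $t=\|\w-\w'\|_1$. By subdividing the segment from $\w$ to $\w'$, it suffices to prove \eqref{S2} for $t\le1/(4J)$. The vector with coordinates $(w_j-\frac1{2J})_+$ has Euclidean norm at least $1/(2\sqrt J)$, and $\sqrt p$ is its normalization. Hence $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2\le C_Jt$. Every index charged by $p$ or $p'$ has $w_j\ge1/(4J)$, so we may take $D_0=16J^2r$. If $r=0$, changing $p$ costs nothing. Otherwise, by \eqref{pool-2}, it costs at most $C_J$ times
$$\min\{r\sqrt t,\ tr^{-\alpha}\}\le(r\sqrt t)^{2-2\beta}(tr^{-\alpha})^{2\beta-1}=(rt)^\beta\le\delta^\beta .$$
Changing the second argument of $S$ costs at most $2\delta^\alpha\le C\delta^\beta$.
\end{proof}

\subsection{A growing number of models}

To obtain the right dependence on $J$, we discard outlying models and contract the output to the origin when the spread is large. Put
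$$\gamma(\alpha):=\frac{\alpha(2\alpha-1)}{4(1-\alpha)}.$$

\begin{proposition}\label{prop-3}
For $1/2\le\alpha\le\varphi$ there is an $(\alpha,\alpha)$-stable rule with constant $CJ^{\gamma(\alpha)}$.
\end{proposition}

\begin{proof}
Let $H=J^{\gamma(\alpha)}$. If $r=0$, put $p=\w$. Otherwise put
$$v_j=w_j\min\{1,(3-s_j/r)_+\},\qquad p_j=\frac{g(v_j)}{\sum_ig(v_i)},\qquad g(v)=\min\{v,Jv^2\}.$$
Markov's inequality gives $\sum_jv_j\ge1/2$. Since $g(v)\ge v-1/(4J)$, the denominator is at least $1/4$. Every index charged by $p$ has $s_j\le3r$. Let
$$\rho=\min\{1,Hr^\alpha\},\qquad\vartheta=\min\{1,(2-Hr^\alpha)_+\},$$
and let $A(\w;\M)$ be the image of $S(p,\rho;\M)$ under $x\mapsto\vartheta x$. This is a rule. We prove \eqref{S1} and \eqref{S2} together, with $\delta$ as in \eqref{spread} and $r\ge r'$.

Suppose first that $\delta\ge r/4$. By \eqref{pool-1}, the output is within $6r+3Hr^\alpha$ of any model charged by $p$, and the same holds for the primed data. If $p_i>0$ and $p_j'>0$, then $\W(\mu_i,\mu_j')\le s_i+s_j+\delta\le6r+3\delta$. The two outputs are therefore within $CH\delta^\alpha$.

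Suppose now that $t:=\delta/r<1/4$. Then $r'\ge r/2$ and $\|\w-\w'\|_1\le t$. Unless both $s_j/r$ and $s_j'/r'$ are at least $3$, we have $s_j,s'_j\le4r$, and \eqref{spread} gives $|s_j/r-s_j'/r'|\le18t$. Thus $\|v-v'\|_1\le19t$, and we may take $D_0=8r$. The function $g$ is $2$-Lipschitz and $\sqrt g$ is $\sqrt J$-Lipschitz, so
$$\|p-p'\|_1\le Ct,\qquad\big\|\sqrt p-\sqrt{p'}\big\|_2\le C\sqrt J\,t.$$
We first change $p$, keeping $\rho,\vartheta,\M$ fixed. This costs nothing if $\vartheta=0$. Otherwise $Hr^\alpha<2$ and $\rho\ge Hr^\alpha/2$, and by \eqref{pool-2} the cost is at most
\begin{align*}
C(r\sqrt t)^{2-2\alpha}\Big(\frac{\sqrt J\,t}{Hr^\alpha}\Big)^{2\alpha-1}
&=C\delta^\alpha\,r^{2(1-\alpha-\alpha^2)}J^{\alpha-1/2}H^{1-2\alpha}\\
&\le C\delta^\alpha J^{\alpha-1/2}H^{3-2/\alpha}=CH\delta^\alpha.
\end{align*}
The inequality uses $r\le(2/H)^{1/\alpha}$ and $\alpha^2+\alpha\le1$. Changing $\rho$, $\vartheta$ and $\M$ afterwards costs at most $\delta+3H(2\delta)^\alpha\le CH\delta^\alpha$.
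\end{proof}

\section{An obstruction for uniformly continuous rules}\label{sec-4}

We now show that the two mechanisms in \eqref{pool-2} are the only ones available in the worst case. For a finite set $E$, a vector $x\in\R^E$ and $U\subset E$, we write $|x|_U$ for the Euclidean norm of the restriction of $x$ to $U$.

\subsection{Preliminaries on the test models}\label{sec-4.1}

\emph{The graph.} Let $F$ be a cubic expander from the family fixed in Appendix~\ref{app-A}, with graph distance $d_F$. Let $G$ be a finite connected graph, whose vertices we call sites, and let $r,\eta\in(0,1]$. On $G\times F$, place horizontal edges $(c,y)\sim(c',y)$ for adjacent $c,c'$, and vertical edges $(c,y)\sim(c,y')$ for adjacent $y,y'$. Horizontal edges have length $\ell_e=r$ and vertical edges have length $\ell_e=\eta$. Orient the edges and denote their set by $E$.

For an integer flow $f\in\Z^E$, write $\ell f=(\ell_ef_e)_e\in\R^E$. Fix a vertex $o$, and define the charge of $f$ as $q(f)=1_o+\partial f$, where the linear map $\partial$ sends an edge to its head minus its tail.

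\medskip\noindent
\emph{The models.} Let $\Phi:\R^E\to B$ be the Gaussian embedding,
\begin{equation}\label{gauss}
\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}.
\end{equation}
It is injective and $1$-Lipschitz. For each vertex $v$, choose a flow $f_v$ with charge $1_v$. Fix a basis of the lattice $\ker\partial$, and let $\Lambda_T$ consist of its integer combinations with coefficients in $\{1,\dots,T\}$. Let $\mu_v$ be uniform on $\{\Phi(\ell f):f\in f_v+\Lambda_T\}$.

If $e$ joins $v$ to $v'$, adding $\pm1_e$ to the flows moves each atom by at most $\ell_e$. It maps $f_v+\Lambda_T$ onto a translate of $f_{v'}+\Lambda_T$ by a fixed element of $\ker\partial$. The proportion of points not shared by these last two sets tends to zero as $T\to\infty$. Since $B$ is bounded, we can choose $T$ so that
\begin{equation}\label{adjacent}
\W(\mu_v,\mu_{v'})\le(1+r)\ell_e\le2\ell_e\qquad\text{for every edge }e=vv'.
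\end{equation}

\noindent
\emph{Reading a flow from a point.} Let $b=1/50$, and put
$$\tau(z)=\dist\big(z,\{\Phi(\ell f):f\in\Z^E\}\big),\qquad\chi(z)=\big(1-\tau(z)^2/b^2\big)_+ .$$
The function $\chi$ is $(2/b)$-Lipschitz. If $\tau(z)<b$, Lemma~\ref{lem-2} provides the parameter $\pi(z)\in\R^E$ of the point of $\Phi(\R^E)$ nearest to $z$. Let $f(z)_e$ be the integer nearest to $\pi(z)_e/\ell_e$, with ties rounded up, and let $h_e(z)=\dist(\pi(z)_e,\ell_e\Z)$. The same lemma gives $|h(z)|\le2b$. If also $\tau(z')<b$ and $|z-z'|\le b$, it gives $|h(z)-h(z')|\le2|z-z'|$ and
\begin{equation}\label{round}
|\ell f(z)-\ell f(z')|_U\le2|z-z'|+|h(z)|_U+|h(z')|_U\qquad(U\subset E).
\end{equation}

Set $\Psi=\chi h$ on $\{\tau<b\}$ and $\Psi=0$ elsewhere. Its coordinate $\Psi_e$ detects mass in transit along $e$. The map $\Psi$ is $6$-Lipschitz. Indeed, the product rule applies to the pairs just considered. If one of the points has $\chi=0$, or if $|z-z'|>b$, the bound $|h|\le2b$ gives the constant $4$. Hence the vector $a(\nu)=(\|\Psi_e\|_{L^2(\nu)})_{e\in E}$ satisfies $|a(\nu)|\le1$ and $|a(\nu)-a(\nu')|\le6\W(\nu,\nu')$.

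\medskip\noindent
\emph{Local charges.} Let $R=\lceil2/\eta^2\rceil$. For $y\in F$ and a site $c$, put
$$q_c^y(f)=\sum_{y'\in F}\big(1-d_F(y,y')/R\big)_+\,q(f)(c,y').$$
Let $U_y$ be the set of edges with an endpoint $(c,y')$ such that $d_F(y,y')<R$. Only these edges affect $q^y$. A unit of flow on a horizontal edge changes two coordinates of $q^y$ by opposite amounts of size at most $1$. On a vertical edge it changes one coordinate by at most $1/R$. Since $|n|\le n^2$ for integers,
\begin{equation}\label{charge}
\max\Big\{\|q^y(f)-q^y(f')\|_\infty,\ \tfrac12\|q^y(f)-q^y(f')\|_1\Big\}\le\frac{|\ell f-\ell f'|^2_{U_y}}{r^2}.
\end{equation}

\noindent
\emph{The short routes are not used.} Let $A$ be uniformly continuous in the models. Fix weights $\w$ and sites $c_1,\dots,c_J$, and let $\nu_y=A(\w;\mu_{(c_1,y)},\dots,\mu_{(c_J,y)})$. By \eqref{adjacent}, $\W(\nu_y,\nu_{y'})\le\omega(2\eta)$ for adjacent $y,y'$. Each edge belongs to $U_y$ for at most $6\cdot2^R$ values of $y$. For uniform $y$, Lemma~\ref{lem-1} applied to $a(\nu_y)$ gives
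\begin{equation}\label{transit}
\E_y\int|\Psi|_{U_y}^2\,d\nu_y\le\varepsilon:=C\omega(2\eta)^2+C\,2^R/|F|.
\end{equation}
We can make $\varepsilon$ arbitrarily small by taking $\eta$ small and then $F$ large. This choice does not depend on $G$, $r$, the weights or the sites.

\subsection{The main inequality}

\begin{proposition}\label{prop-4}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $A$ be a rule that is uniformly continuous in the models, let $k=\lfloor J/2\rfloor$ and $r\in(0,1]$, and let $m\ge1$ be an integer. Suppose that every ensemble with $D(\M)\le2r$ satisfies
\begin{align*}
\W\big(A(\w;\M),\mu_j\big)&\le\rho&&\text{for all $\w$ and $j$},\\
\W\big(A(\w;\M),A(\w';\M)\big)&\le\sigma&&\text{whenever }\|\w-\w'\|_1\le2/(km).
\end{align*}
If $\rho\le c_0$, then
\begin{equation}\label{master}
\sqrt k\,m\rho\sigma+\frac{km\sigma^2}{r^2}\ge c_0 .
\end{equation}
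\end{proposition}

\begin{proof}
We assume $\rho\le b/100$ and proceed in four steps.

\medskip\noindent
\emph{Step 1: A random family of inputs.} Let $K=\lceil r^{-2}\rceil$ and $M=2K+6$. The sites are the points of $\Z_M^N$, adjacent when their cyclic $\ell_\infty$ distance is $1$. The integer $N$ will be chosen in Step 3, depending only on $k$ and $r$.

Draw $x\in\Z_M^N$, $y\in F$ and $s\in\Z_{4m}^k$ uniformly. For $1\le j\le k$ and $i\in\Z_4$, put $u_{j,i}=x+\xi_{j,i}$ with $\xi_{j,i}$ uniform on $\{0,1\}^N$. All these draws are independent. Any two sites $u_{j,i}$ are equal or adjacent, so the models $\mu_{(u_{j,i},y)}$ are at mutual distance at most $2r$.

Write $s_j=i_jm+l_j$ with $0\le l_j<m$. Give the model of $u_{j,i_j}$ the weight $(1-l_j/m)/k$, and the model of $u_{j,i_j+1}$ the weight $l_j/(km)$. Of these two, the one with odd second index occupies position $2j-1$ of the ensemble, and the other occupies position $2j$. If $J$ is odd, the last position holds a copy of one of these models with weight zero. Let $\nu_s$ be the output of $A$. For neighbours $s'=s\pm{\bf e}_j$, written $s'\sim s$, we have
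$$\W(\nu_s,\nu_{s'})\le\sigma .$$
This includes the steps at which $i_j$ changes, because by (A1) the model of weight zero can be replaced freely.

Let $Q=\{c:\|c-x\|_\infty\le K+1\}$. For each site $c$, put
$$\psi_c(z)=\frac{1_Q(c)\,|q_c^y(f(z))|}{\max\big\{\frac12,\ \sum_{c'\in Q}|q^y_{c'}(f(z))|\big\}}\quad\text{if }\tau(z)<b,$$
and $\psi_c(z)=0$ otherwise. Then $\sum_c\psi_c\le1$. The vector $P(s)$ with coordinates
$$P_c(s)=\int\chi^2\psi_c\,d\nu_s$$
records the sites at which the output places its charge.

\medskip\noindent
\emph{Step 2: $P$ varies slowly.} Consider $z,z'\in B$, and use primes for values at $z'$. The normalization in the definition of $\psi$ is $4$-Lipschitz in $\ell_1$. Hence \eqref{round} and \eqref{charge} give
$$\min\{\chi,\chi'\}^2\,\|\psi-\psi'\|_1\le C\,\Xi,\qquad\Xi:=\frac{|z-z'|^2+|\Psi|^2_{U_y}+|\Psi'|^2_{U_y}}{r^2}.$$
When $|z-z'|>b$, this follows instead from $\|\psi-\psi'\|_1\le2$. Now
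$$\chi'^2\psi_c'-\chi^2\psi_c=2\chi(\chi'-\chi)\psi_c+(\chi'-\chi)^2\psi_c+\chi'^2(\psi_c'-\psi_c).$$
In the first term we use $|\chi-\chi'|\le(2\tau(z)+|z-z'|)|z-z'|/b^2$. In the others we use $|\chi-\chi'|\le2|z-z'|/b$ and $\chi'^2\le2\min\{\chi,\chi'\}^2+2(\chi-\chi')^2$. This yields
$$|\chi'^2\psi_c'-\chi^2\psi_c|\le C\tau(z)\,|z-z'|\,\psi_c(z)+\Xi_c,\qquad\Xi_c\ge0,\quad\sum_c\Xi_c\le C\,\Xi .$$

Integrate against an optimal coupling $\Pi_{s,s'}$ of $\nu_s$ and $\nu_{s'}$, where $s'\sim s$. By the Cauchy--Schwarz inequality,
$$|P_c(s')-P_c(s)|\le C\rho_c\,\sigma_{c,s'}+\int\Xi_c\,d\Pi_{s,s'},$$
where $\rho_c^2=\int\tau^2\psi_c\,d\nu_s$ and $\sigma_{c,s'}^2=\int|z-z'|^2\psi_c(z)\,d\Pi_{s,s'}$. We have $\sum_c\sigma_{c,s'}^2\le\sigma^2$. Since $\tau$ vanishes on the supports of the models, we also have $\sum_c\rho_c^2\le\rho^2$.

Write $|\nabla P_c|(s)=(\sum_{s'\sim s}|P_c(s')-P_c(s)|^2)^{1/2}$. As $\rho_c$ does not depend on $s'$, another application of Cauchy--Schwarz gives
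$$\sum_c|\nabla P_c|(s)\le C\sqrt k\,\rho\sigma+C\sum_{s'\sim s}\int\Xi\,d\Pi_{s,s'} .$$
Let $s^*=s+(2m,\dots,2m)$. We apply Lemma~\ref{lem-3} to each $P_c$, take expectations, and use \eqref{transit}. The result is
\begin{equation}\label{slow}
\E\big\|\sqrt{P(s)}-\sqrt{P(s^*)}\big\|_2^2\le Cm\Big(\sqrt k\,\rho\sigma+\frac{k(\sigma^2+\varepsilon)}{r^2}\Big).
\end{equation}

\noindent
\emph{Step 3: $P(s)$ and $P(s^*)$ are far apart.} Fix $s$ and $y$. The output $\nu_s$ is a function $\nu(\uu)$ of the $2k$ sites $\uu=(u_{j,i_j},u_{j,i_j+1})_{j\le k}$. We have $\nu_{s^*}=\nu(\uu^*)$ with the same function, where $\uu^*=(u_{j,i_j+2},u_{j,i_j+3})_{j\le k}$. Given $x$, the tuples $\uu$ and $\uu^*$ are independent and identically distributed.

Let $u$ be the first entry of $\uu$, and let $\Gamma$ be the set of points within $b/10$ of the support of $\mu_{(u,y)}$. Markov's inequality gives $\nu(\uu)(\Gamma)\ge0.99$, and $\chi^2\ge0.98$ on $\Gamma$. For $z\in\Gamma$, Lemma~\ref{lem-2} provides a flow $f_0$ of charge $1_{(u,y)}$ with
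$$|\ell f(z)-\ell f_0|\le2|\pi(z)-\ell f_0|\le1 .$$
Thus $f(z)-f_0$ has total absolute value at most $K$ on horizontal edges and at most $R/2$ on vertical edges. Since $q^y(f_0)=1_u$, it follows that $\|q^y(f(z))\|_1\le2K+2$.

Let $Q_0$ be the set of sites connected to $u$ by the projections of the horizontal edges in the support of $f(z)-f_0$. Then $Q_0\subset Q$. These edges contribute nothing to $\sum_{c\in Q_0}q_c^y(f(z))$, so this sum is at least $1/2$. Hence $\sum_c\psi_c=1$ on $\Gamma$, and $\|P(s)\|_1\ge0.97$.

The part of $P(s)$ coming from outside $\Gamma$ has mass at most $0.01$. The part of $P_c(s)$ coming from $\Gamma$ is at most $\theta_c(\uu)^2$, where
$$\theta_c(\uu)=1_{\{\|c-u\|_\infty\le K+2\}}\Big(2\int_\Gamma|q_c^y(f(z))|\,d\nu(\uu)(z)\Big)^{1/2}.$$
These functions do not involve $x$, and $\sum_c\theta_c^2\le4K+4$. The same statements hold for $s^*$ and $\uu^*$. By Cauchy--Schwarz and Lemma~\ref{lem-4},
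$$\E\sum_c\sqrt{P_c(s)P_c(s^*)}\le0.2+\sum_c\E\big[\E(\theta_c(\uu)\mid x)^2\big]\le0.2+(4K+4)\lambda^N,$$
with $\lambda<1$ depending only on $k$ and $K$. Choose $N$ so that the right side is at most $0.4$. The left side of \eqref{slow} is then at least $2(0.97-0.4)>1$.

\medskip\noindent
\emph{Step 4: Conclusion.} The right side of \eqref{slow} is at least $1$, and $\varepsilon$ can be made arbitrarily small with $k,m,r,\rho,\sigma$ fixed. This proves \eqref{master} for a sufficiently small $c_0\le b/100$.
\end{proof}

\section{Optimal stability of model aggregation}\label{sec-5}

\subsection{The sharp exponents and constants}

We now match the constructions of Section~\ref{sec-3} with Proposition~\ref{prop-4}.

\begin{theorem}\label{th-1}
Let $J\ge2$ and $\alpha,\beta\in(0,1]$. An $(\alpha,\beta)$-stable rule for $J$ models on the Hilbert ball exists if and only if
$$\beta\le\min\Big\{\frac{\sqrt5-1}2,\ \frac{2+\alpha}{3+2\alpha}\Big\}.$$
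\end{theorem}

\begin{proof}
The function $a\mapsto(2+a)/(3+2a)$ is decreasing and fixes $\varphi$. The condition is therefore equivalent to $\beta\le(2+a)/(3+2a)$ with $a=\max\{\alpha,\beta\}$. Since distances are bounded, lowering an exponent preserves stability. Sufficiency thus follows from Proposition~\ref{prop-2} applied to $\max\{\alpha,\varphi\}$.

Conversely, let $A$ be $(\alpha,\beta)$-stable with constant $H$. Comparing $\M$ with $(\mu_j,\dots,\mu_j)$ in \eqref{S1}, and $\w$ with ${\bf e}_j$ in \eqref{S2}, shows that in Proposition~\ref{prop-4} we may take
\begin{equation}\label{rhosigma}
\rho=4Hr^a,\qquad\sigma=4H\big(r/(km)\big)^\beta .
\end{equation}
Suppose that $\beta(3+2a)>2+a$. This is equivalent to $2(1-\beta)^2<(a+\beta)(2\beta-1)$. Hence there is $\zeta>0$ with
$$\zeta(1-\beta)<a+\beta,\qquad\zeta(2\beta-1)>2-2\beta .$$
Take $m=\lceil r^{-\zeta}\rceil$. Up to constants, the two terms in \eqref{master} are $m^{1-\beta}r^{a+\beta}$ and $m^{1-2\beta}r^{2\beta-2}$. Both tend to zero as $r\to0$, and so does $\rho$. This contradicts Proposition~\ref{prop-4}.
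\end{proof}

For a fixed number of models, one can therefore improve on the linear pool. The next result gives the price of that improvement for large ensembles.

\begin{theorem}\label{th-2}
Let $J\ge2$ and $1/2\le\alpha\le\varphi$. The infimum $H(J,\alpha)$ of the constants of $(\alpha,\alpha)$-stable rules for $J$ models on the Hilbert ball satisfies
$$c\,J^{\frac{\alpha(2\alpha-1)}{4(1-\alpha)}}\le H(J,\alpha)\le C\,J^{\frac{\alpha(2\alpha-1)}{4(1-\alpha)}},$$
with absolute constants $c,C>0$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop-3}. Let a rule have constant $H$. Applying (A2) to two measures at distance $1$ shows that $H\ge1$. Choose $r$ with $4Hr^\alpha=c_0$, and put
$$m=\big\lceil k^{(2\alpha-1)/(2-2\alpha)}\big\rceil,\qquad t=\frac1{km},\qquad\text{so that}\quad\tfrac12k^{-1/(2-2\alpha)}\le t\le k^{-1/(2-2\alpha)}.$$
By \eqref{rhosigma}, $\rho=c_0$ and $\sigma=c_0t^\alpha$. Inequality \eqref{master} becomes
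$$1\le\frac{c_0\,t^{\alpha-1}}{\sqrt k}+\frac{c_0\,t^{2\alpha-1}}{r^2}.$$
The first term is at most $2c_0\le1/2$. Hence $r^2\le t^{2\alpha-1}$, and $H=c_0r^{-\alpha}/4\ge c_0k^{\gamma(\alpha)}/4$.
\end{proof}

Quantile functions embed the distributions on an interval into a convex set, from which the distribution is recovered by a Lipschitz map. On the Hilbert ball, every uniformly continuous substitute for them loses at least a square root.

\begin{corollary}\label{cor-1}
Let $\mathcal K$ be a convex subset of a normed space, and let $\mathsf Q:\PB\to\mathcal K$ be uniformly continuous. If $\mathsf R:\mathcal K\to\PB$ is $\beta$-H\"older and $\mathsf R\circ\mathsf Q$ is the identity, then $\beta\le1/2$. The value $1/2$ is attained with $\mathsf Q$ an isometric embedding.
\end{corollary}

\begin{proof}
For every $J$, the formula $A(\w;\M)=\mathsf R(\sum_jw_j\mathsf Q(\mu_j))$ defines a rule, and these rules share a modulus $\omega$ with $\omega(0+)=0$. Fix $r$ so small that $\omega(2r)\le c_0$ and that $\mathsf Q$ maps sets of diameter at most $2r$ to sets of diameter at most $1$. Proposition~\ref{prop-4} applies with $m=1$, $\rho=c_0$ and $\sigma=O(k^{-\beta})$. If $\beta>1/2$, letting $k\to\infty$ contradicts \eqref{master}.

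For the last claim, let $\mathcal K$ be the set of finitely supported probability measures on the metric space $\PB$. Equip it with the $1$-Wasserstein distance $\mathcal W_1$, which is induced by a norm. Take $\mathsf Q(\mu)=\delta_\mu$, and let $\mathsf R$ be the linear pool. Convexity and $\W\le2$ give $\WW(\mathsf R(P),\mathsf R(P'))\le2\mathcal W_1(P,P')$.
\end{proof}

\subsection{Stability and barycentric accuracy}

We next drop all regularity in the weights, and ask instead that the output nearly minimize the barycentric objective.

\begin{theorem}\label{th-3}
Let $J\ge2$. There is a rule on the Hilbert ball that is uniformly continuous in the models and satisfies
$$\sum_jw_j\WW\big(A(\w;\M),\mu_j\big)\le\kappa\inf_{\nu\in\PB}\sum_jw_j\WW(\nu,\mu_j)\qquad\text{for all }\w,\M$$
if and only if $\kappa\ge2$. Necessity uses only two models with equal weights.
\end{theorem}

\begin{proof}
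Given $\nu$, couple $Y\sim\nu$ optimally with each $X_j\sim\mu_j$. The objective of the linear pool is at most
$$\sum_{i,j}w_iw_j\E|X_i-X_j|^2\le2\sum_jw_j\E|X_j-Y|^2,$$
which proves sufficiency.

For necessity, use Section~\ref{sec-4.1} with two adjacent sites $0,1$ and $r\le b/2$. Let $\nu_y$ be the output for the equally weighted models $\mu_{(0,y)}$ and $\mu_{(1,y)}$. Comparing with a geodesic midpoint and using \eqref{adjacent},
$$\sum_{i=0,1}\WW(\nu_y,\mu_{(i,y)})\le\frac\kappa2(1+r)^2r^2 .$$
Let $g(z)$ be $q_1^y(f(z))$ truncated to $[0,1]$ if $\tau(z)<b$, and $g(z)=0$ otherwise. For $z_0$ in the support of $\mu_{(i,y)}$ and any $z\in B$, we claim that
$$r^2|g(z)-i|\le\big((1+r)|z-z_0|+2|\Psi(z)|_{U_y}\big)^2 .$$
This is immediate if $|z-z_0|\ge r$. Otherwise $\chi(z)\ge1/2$. Writing $z_0=\Phi(\ell f_0)$, Lemma~\ref{lem-2} gives $|\ell f(z)-\ell f_0|_{U_y}\le(1+r)|z-z_0|+|h(z)|_{U_y}$, and the claim follows from \eqref{charge}.

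Integrate the claim against optimal couplings and sum over $i$. Since $|g|+|g-1|=1$, Minkowski's inequality and \eqref{transit} give
$$r\le\sqrt{\kappa/2}\,(1+r)^2r+\sqrt{8\varepsilon}.$$
Letting $\varepsilon\to0$ and then $r\to0$ yields $\kappa\ge2$.
\end{proof}

\subsection{Failure of Lipschitz stability in dimension three}

The preceding examples need very large dimensions. A weaker form of the obstruction is present in $\R^3$, where an expander can be drawn with wires as in \citet{ann}.

\begin{theorem}\label{th-4}
For $d\ge3$ and $J\ge2$, no rule on the unit ball of $\R^d$ is $(1,1)$-stable.
\end{theorem}

\begin{proof}
Suppose that such a rule has constant $H$. By dilation, there is one with the same constant on every ball. Let $F$ be a cubic expander with vertices $1,\dots,N$ and edges numbered $1,\dots,3N/2$, and put $L=4N$.

In $\R^3\subset\R^d$, represent the vertex $v$ by the segment from $(Lv,0,0)$ to $(Lv,3NL/2,0)$. Represent the edge numbered $e$, with endpoints $u<v$, by the polygonal path through
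$$(Lu,Le,0),\quad(Lu,Le,L),\quad(Lv,Le,L),\quad(Lv,Le,0),$$
and delete from it the open unit segment between $(Lu,Le,L)$ and $(Lu+1,Le,L)$. What remains is a union of trees $T_v$, one for each vertex. Distinct trees are at distance at least $1$, and at least $L$ unless their vertices are adjacent.

Let $\Lambda$ be the total length of the trees, which is an integer. Let $Z$ be the set of their points with coordinates in $\Lambda^{-1}\Z$, and put
$$p=\frac1{|Z|+1},\qquad\mu_v=p\,\delta_{(Lv,0,0)}+p\sum_{z\in Z}\delta_z .$$
Shifting atoms by one place along a simple path uses $d_F(u,v)$ unit jumps and at most $\Lambda^2$ steps of length $1/\Lambda$. Thus $\WW(\mu_u,\mu_v)\le p(d_F(u,v)+1)\le Cp\log N$.

For $z\in\R^d$, let $\iota(z)$ be the least index of a nearest tree, and let $\tau(z)$ be the distance to it. Define
$$\Psi_v(z)=\big(2\min\{\tau(z),N\}-\dist(z,T_v)\big)_+ .$$
Each coordinate is $3$-Lipschitz and vanishes on the trees. The nonzero coordinates belong to pairwise adjacent vertices, so there are at most four of them, and $\Psi$ is $9$-Lipschitz. If $\tau(z)\le N$, then $\Psi_{\iota(z)}(z)=\tau(z)$.

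Let $R=\lfloor\frac12\log_2N\rfloor$, and let $U_v$ be the closed ball of radius $R$ about $v$ in $F$, so that $|U_v|\le3\sqrt N$. Put $g_v(z)=(R-d_F(v,\iota(z)))_+$ and $Y_v=|\Psi|^2_{U_v}+\tau^2/N$. Then
\begin{equation}\label{wire}
|g_v(z)-g_v(z')|\le3\big(|z-z'|^2+Y_v(z)+Y_v(z')\big).
\end{equation}
To see this, suppose that the left side is nonzero. It is at most $R\le N$, which settles the case where $\tau(z)$ or $\tau(z')$ exceeds $N$. Otherwise, if $\iota(z)$ and $\iota(z')$ are not adjacent, then $|z-z'|\ge2N$. If they are adjacent, both lie in $U_v$, the left side equals $1$, and $1\le|z-z'|+\tau(z)+\tau(z')$.

Fix a vertex $u$ and an integer $m\ge1$. Let $\nu_{v,i}$ be the output for $\mu_u,\mu_v$ with weights $1-i/m$ and $i/m$, the other positions holding $\mu_u$ with weight zero. Stability gives, for adjacent $v,v'$,
\begin{gather*}
\WW(\nu_{v,i},\nu_{v,i+1})\le CH^2p\,m^{-2}\log N,\qquad\WW(\nu_{v,i},\mu_u)\le CH^2p\log N,\\
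\WW(\nu_{v,i},\nu_{v',i})\le2H^2p .
\end{gather*}
Apply Lemma~\ref{lem-1} to the vector of $L^2(\nu_{v,i})$ norms of the coordinates of $\Psi$. The last two bounds then give $\E_v\int Y_v\,d\nu_{v,i}\le CH^2p$ for uniform $v$.

For large $N$, at least half of the vertices $v$ satisfy $u\notin U_v$, and for these $\int g_v\,d(\mu_v-\mu_u)=pR$. Integrating \eqref{wire} along the $m$ steps and averaging over $v$, we obtain
$$\log N\le CH^2\Big(\frac{\log N}m+m\Big).$$
This is false if we fix $m>2CH^2$ and let $N\to\infty$.
\end{proof}

\section{Conclusions}\label{sec-6}

The joint Lipschitz stability of quantile averaging cannot be reproduced by any rule satisfying (A1) and (A2) in dimension three or more. For distributions on a unit ball and dimension-free constants, we found all attainable pairs of H\"older exponents and the order of the best constant for common exponents in $[1/2,\varphi]$. In this setting, the linear pool is optimal in two respects. It has the best common exponent that holds uniformly in the number of models, and the best barycentric approximation factor that is compatible with uniform continuity in the models.

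These are worst-case statements, and they do not conflict with stronger bounds for regular densities or structured families. The rules that attain the exponents are modified mixtures, and we do not claim that they preserve shape as barycenters do. We have not determined the optimal moduli in a fixed dimension, and the proof of Theorem~\ref{th-4} does not cover the plane.

\begin{thebibliography}{99}\small
\bibitem[Agueh and Carlier(2011)]{agueh} Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.
\bibitem[Andoni et al.(2018)]{ann} Andoni, A., A. Naor and O. Neiman (2018). Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51, 657--700.
\bibitem[Androulakis et al.(2025)]{apy} Androulakis, E., G. I. Papayiannis and A. N. Yannacopoulos (2025). Barycentric model aggregation in the Wasserstein space of distributions and a variational approach to consistency. arXiv:2507.11719.
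\bibitem[Ben Efraim and Lust-Piquard(2008)]{belp} Ben Efraim, L. and F. Lust-Piquard (2008). Poincar\'e type inequalities on the discrete cube and in the CAR algebra. \emph{Probab. Theory Related Fields} 141, 569--602.
\bibitem[Carlier et al.(2024)]{cdm} Carlier, G., A. Delalande and Q. M\'erigot (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188. arXiv:2209.10217.
\bibitem[Chizat(2023)]{chizat} Chizat, L. (2023). Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.
\bibitem[Delalande and M\'erigot(2023)]{dm} Delalande, A. and Q. M\'erigot (2023). Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172.
\bibitem[Genest(1992)]{genest} Genest, C. (1992). Vincentization revisited. \emph{Ann. Statist.} 20, 1137--1142.
\bibitem[Hoory et al.(2006)]{hlw} Hoory, S., N. Linial and A. Wigderson (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 439--561.
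\bibitem[Hopkins et al.(2024)]{hopkins} Hopkins, M., R. Impagliazzo, D. Kane, S. Liu and C. Ye (2024). Replicability in high dimensional statistics. \emph{Proceedings of FOCS 2024}.
\bibitem[Khot and Naor(2006)]{kn} Khot, S. and A. Naor (2006). Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 821--852.
\bibitem[Mendel and Naor(2013)]{mn} Mendel, M. and A. Naor (2013). Spectral calculus and Lipschitz extension for barycentric metric spaces. \emph{Anal. Geom. Metr. Spaces} 1, 163--199.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 522--536.
\bibitem[Stone(1961)]{stone} Stone, M. (1961). The opinion pool. \emph{Ann. Math. Statist.} 32, 1339--1342.
\bibitem[Sturm(2003)]{sturm} Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 357--390.
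\bibitem[Talagrand(1993)]{talagrand} Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 295--314.
\bibitem[Villani(2009)]{villani} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{thebibliography}

\appendix
\section{Supplementary material from Section \ref{sec-4}}\label{app-A}

We fix a sequence of connected cubic graphs $F$ with $|F|\to\infty$ and spectral gap bounded away from zero \citep{hlw}. Their diameters are at most $C\log|F|$. For uniform $y\in F$, every map $a$ from $F$ to a Euclidean space satisfies
\begin{equation}\label{poincare}
\E|a(y)-\E a|^2\le C\max_{y\sim y'}|a(y)-a(y')|^2 .
\end{equation}

\begin{lemma}\label{lem-1}
Let $a:F\to\R^E$, and let $U_y\subset E$ for $y\in F$. If every $e\in E$ belongs to $U_y$ for at most a fraction $\theta$ of the vertices $y$, then
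$$\E|a(y)|_{U_y}^2\le C\max_{y\sim y'}|a(y)-a(y')|^2+2\theta\max_y|a(y)|^2 .$$
\end{lemma}

\begin{proof}
With $\bar a=\E a$, we have $|a(y)|^2_{U_y}\le2|a(y)-\bar a|^2+2|\bar a|^2_{U_y}$ and $\E|\bar a|_{U_y}^2\le\theta|\bar a|^2$. Now apply \eqref{poincare}.
\end{proof}

\begin{lemma}\label{lem-2}
Let $\Phi$ satisfy \eqref{gauss}, and let $b=1/50$. If $s:=|z-\Phi(x_0)|\le2b$ for some $x_0$, then $x\mapsto|z-\Phi(x)|$ has a unique minimizer $\pi(z)$, and $|\pi(z)-x_0|\le(1+s)s$. If $s\le b$ and $|z-z'|\le b$, then $|\pi(z)-\pi(z')|\le2|z-z'|$.
\end{lemma}

\begin{proof}
The kernel in \eqref{gauss} is smooth, and so is $\Phi$. Differentiating the kernel gives $|\partial_u\Phi|=1$ and $|\partial_u^2\Phi|=\sqrt3$ for unit vectors $u$. Since $|\Phi|=1$, we have to maximize
$$g_z(x)=\langle z,\Phi(x)\rangle=e^{-|x-x_0|^2/2}+\langle z-\Phi(x_0),\Phi(x)\rangle .$$
If $g_z(x)\ge g_z(x_0)$, then $|\Phi(x)-\Phi(x_0)|\le2s$. This means $1-e^{-|x-x_0|^2/2}\le2s^2$, and hence $|x-x_0|\le3s<1/8$. On the ball of radius $1/8$ about $x_0$,
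$$\partial_u^2g_z\le-\tfrac{63}{64}e^{-1/128}+\sqrt3\,s\le-\tfrac12 .$$
The maximizer therefore exists and is unique. With $l=|\pi(z)-x_0|$, the vanishing of the gradient gives $le^{-l^2/2}\le s$, so $l\le se^{9s^2/2}\le(1+s)s$.

For the last claim, $|z'-\Phi(x_0)|\le2b$, so both maximizers lie in the same ball. Strong concavity gives
$$\tfrac12|\pi(z)-\pi(z')|\le|\nabla g_z(\pi(z'))|=|\nabla(g_z-g_{z'})(\pi(z'))|\le|z-z'|.$$
\end{proof}

\begin{lemma}\label{lem-3}
Let $L\ge4$ and $g:\Z_L^k\to[0,\infty)$, and put $|\nabla g|(s)=(\sum_{s'\sim s}|g(s')-g(s)|^2)^{1/2}$. For uniform $s$ and every $t\in\Z_L^k$,
$$\E\big|\sqrt{g(s)}-\sqrt{g(s+t)}\big|^2\le CL\,\E|\nabla g|(s).$$
\end{lemma}

\begin{proof}
We use the $L^1$ Poincar\'e inequality on the discrete cube \citep{talagrand,belp}. It states that, with a constant independent of $n$, every real function $\tilde g$ of a uniform $\xi\in\{0,1\}^n$ satisfies
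$$\E|\tilde g-\E\tilde g|\le C\,\E\Big(\sum_{i=1}^n|\tilde g(\xi)-\tilde g(\xi^{(i)})|^2\Big)^{1/2},$$
where $\xi^{(i)}$ is $\xi$ with bit $i$ flipped.

Let $s^0$ be uniform, and obtain $s$ by adding $L^2$ independent fair bits to each coordinate of $s^0$. Obtain $\tilde s$ from $s^0$ in the same way with fresh bits. Both $s$ and $\tilde s$ are uniform. Flipping one bit moves $s$ to a neighbour, so the cube inequality, applied conditionally on $s^0$, gives $\E|g(s)-g(\tilde s)|\le CL\,\E|\nabla g|$.

The transition operator from $s$ to $\tilde s$ multiplies each nonconstant character of $\Z_L^k$ by a number between $0$ and $\cos(\pi/L)^{2L^2}\le1/2$. Therefore
$$\operatorname{Var}\sqrt g\le\E\big|\sqrt{g(s)}-\sqrt{g(\tilde s)}\big|^2\le\E|g(s)-g(\tilde s)|.$$
The left side of the asserted inequality is at most $4\operatorname{Var}\sqrt g$.
\end{proof}

\begin{lemma}\label{lem-4}
Let $k,K\ge1$ be integers and $M=2K+6$. There is $\lambda<1$, depending only on $k$ and $K$, such that the following holds for every $N$. Let $x$ be uniform on $\Z_M^N$, and let $\uu=(x+\xi_1,\dots,x+\xi_{2k})$, where the $\xi_i$ are uniform on $\{0,1\}^N$ and all draws are independent. If $c\in\Z_M^N$ and $\theta(\uu)$ vanishes unless $\|u_1-c\|_\infty\le K+2$, then
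$$\E\big[\E(\theta(\uu)\mid x)^2\big]\le\lambda^N\,\E\,\theta(\uu)^2 .$$
\end{lemma}

\begin{proof}
For $N=1$, let $\lambda$ be the squared norm of the conditional expectation on the finite-dimensional subspace of such functions. By translation invariance, it does not depend on $c$. If $\lambda=1$, some nonzero $\theta$ in this subspace satisfies $\theta(\uu)=\tilde\theta(x)$ almost surely for a function $\tilde\theta$. The tuple $(a,\dots,a)$ has positive probability together with either $x=a$ or $x=a-1$, so $\tilde\theta$ is constant. Since $2K+5<M$, the function $\theta$ vanishes with positive probability, so this constant is zero. This contradiction shows that $\lambda<1$.

For general $N$, the coordinates of $(x,\uu)$ are independent. The subspace and the operator are thus tensor products of their one-dimensional versions, and the squared norm is $\lambda^N$.
\end{proof}

\end{document}
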